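# The Optimal Linear Discriminant for Two Log-Concave Classes: A Solution of Order ε^{-2/3} and a Matching Statistical Query Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Given samples from any two log-concave densities on $R^d$, a linear discriminant whose error is within $\varepsilon$ of the minimum can be found in $C(\varepsilon)\,d^{O(\varepsilon^{-2/3})}$ operations. The method uses moments of order $O(\varepsilon^{-2/3})$ of the two classes and of their restrictions to slabs. Among statistical query algorithms the exponent is best possible up to a constant factor. The factor $C(\varepsilon)$ is very large.

## I. Introduction

Let $X_1$ and $X_2$ be random vectors in $R^d$, $d\ge2$, describing two classes with prior probabilities $\alpha$ and $1-\alpha$. We can sample from each class. We assume only that both densities are log-concave. They may be skewed, and their means and covariances are arbitrary.

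**Def. 1** A *linear discriminant* is a nonzero affine function $L$ on $R^d$. Its error probabilities are $e_1(L)=P(L(X_1)>0)$ and $e_2(L)=P(L(X_2)\le0)$. Its *error* is $\alpha e_1+(1-\alpha)e_2$.

For normal classes the best $L$ was found by Anderson and Bahadur [2]. Jones [1] proposed to treat other classes through the first $k$ moments of $L$, and reduced the search to critical points of weighted sums of these moments. There can be exponentially many such points. For $k=3$ he avoided them under a concavity hypothesis, since a cubic has at most one strict local minimum.

This leaves two questions: how large must $k$ be for a given accuracy, and can the search be done in time polynomial in the number of moments? For log-concave classes we prove the following.

- For every $k$, the search can be confined to a few subspaces whose dimension does not depend on $d$. They are found in $C(k,\delta)\,d^{O(k)}$ operations, where the accuracy $\delta$ does not enter the exponent (Theorem 1, Corollary 1).
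- Order $k=O(\varepsilon^{-2/3})$ suffices for excess error $\varepsilon$ when moments on slabs are also used. The whole procedure takes $C(\varepsilon)\,d^{O(\varepsilon^{-2/3})}$ operations (Theorem 2 and Footnote 1).
- A statistical query algorithm needs $d^{\Omega(\varepsilon^{-2/3})}$ queries or tolerance $d^{-\Omega(\varepsilon^{-2/3})}$, for fixed small $\varepsilon$ and large $d$ (Theorem 3).

The closest published results concern a different model, in which one population carries arbitrary labels. If that population is log-concave, polynomial regression reaches excess error $\varepsilon$. The rule it returns is not linear, and the known exponents of $d$ are exponential in a power of $1/\varepsilon$ [3, 4]. A linear rule within a constant factor of the minimum, plus $\varepsilon$, is found in [8]. For a normal population, linear rules with excess error $\varepsilon$ are found in [5, 6], and statistical query algorithms need an exponent of order $\varepsilon^{-2}$ [7].

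We rely on the recently proved Kannan–Lovász–Simonovits inequality [9]. Several ideas are borrowed:

- random contraction of tensors [10];
- exchange of non-interacting pieces of the same type, as in algorithms for graphs of bounded degree [11];
- splitting a weight vector into a head and a regular tail [12];
- discarding directions of small influence [5];
- hiding a direction in a normal vector [13].

In II we carry out the reduction for abstract tensors. In III we show that it applies to cumulants, and prove the one-dimensional estimate responsible for the exponent $2/3$. The algorithm is given in IV and the lower bound in V.

Throughout, $c$ and $C$ are positive absolute constants unless arguments are shown, and $\varepsilon$ is below a small absolute constant. For a matrix or tensor, $\|\cdot\|$ is the Hilbert–Schmidt norm. We write $K(a)$ for $K(a,\dots,a)$, and $P_U$ for the orthogonal projection on $U$.

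## II. Reduction to a Bounded Number of Parameters

**Def. 2** Symmetric tensors $K_1,\dots,K_m$ on $R^n$, of orders between $3$ and $k$, form a *bounded system* if for all vectors $a$ and symmetric matrices $A$,
$$\sum_i\|K_i(a,\cdot,\dots,\cdot)\|^2\le|a|^2,\qquad \sum_i\|K_i(A,\cdot,\dots,\cdot)\|^2\le\|A\|^2 .$$
Here $A$ fills two slots.

Composition with a linear contraction preserves this property, and so does restriction to a subspace. Let $T_h$ run over the symmetric matrices obtained by fixing $i$ and all but the first two indices of $K_i$. Put
$$T(g)=\sum_h g_hT_h,\qquad y(a,b)=(a^TT_hb)_h .$$
Def. 2 says that $\sum T_h^2\preceq I$ and $\|T(g)\|\le|g|$. It follows that
$$|y(a,b)|\le|a||b|,\qquad |K_i(a,b,x_3,\dots,x_l)|\le|y(a,b)|\,|x_3|\cdots|x_l|. \tag{2.1}$$

The point of the next lemma is that the power of $n$ does not depend on $\delta$.

**Lemma 1** Let $0<\delta<1$ and $\beta=\delta^2/32$. For a bounded system one can generate $C(\delta)n^{145}$ random unit vectors, called *seeds*, for which the following holds with probability at least $1/2$. Every $r$ with $|r|\le1$ and $|y(r,r)|\ge\delta$ satisfies $|\langle r,e\rangle|\ge\beta$ for some seed $e$.

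**Proof** Put $\eta=\delta^3/800$ and $\nu=\sqrt{\log 4n}$. Fix a smooth $\psi$ with values in $[0,1]$, equal to $1$ on $[-\frac14,\frac14]$ and supported in $[-\frac12,\frac12]$. The numbers $\xi\le1/4$ and $s$ will depend only on $\delta$. One trial has three steps.

1. Draw $\lambda'$ uniformly from $[0,3/\delta]$ and draw a standard normal $g$. Put $B=\psi\big((T(g)/s-\lambda'I)/\xi\big)$ and $T'_h=BT_hB$.
2. Draw $\theta$ uniformly from $[0,4\nu/\delta]$ and draw a new standard normal $g$. Let $u'$ be a top unit eigenvector of $G(g)=\theta T'(g)-\frac{\theta^2}2\sum T_h'^2$. Put $z=y(Bu',Bu')$.
3. Draw $\tilde u$ uniformly from the unit ball of the span of the eigenvectors of $T'(z)$ with eigenvalues at least $\delta^2/48$. Apply $T(y(\tilde u,\tilde u))$ to a standard normal vector and normalize the result.

A degenerate trial is discarded. Fix $r$ as in the statement. We show that a trial gives $|\langle r,e\rangle|\ge2\beta$ with probability at least $c(\delta)n^{-144}$. The lemma then follows by a union bound over a $\beta$-net of the admissible $r$, which has at most $(3/\beta)^n$ points.

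We use one consequence of the Cauchy–Schwarz inequality twice. If $g_0$ is standard normal and an event has probability $q$ for $g_0+x$, then it has probability at least $q^2e^{-|x|^2}$ for $g_0$.

*A target vector.* Let $y_0=y(r,r)/|y(r,r)|$, and let the unit vector $u$ maximize $|y(u,u)+y_0/\delta|$. Put
$$p=y(u,u),\qquad y_1=p+y_0/\delta,\qquad S=T(y_1),\qquad \lambda=\langle y_1,p\rangle .$$
Comparison with $r/|r|$ gives $|p|^2+2\langle p,y_0\rangle/\delta\ge2$. Hence $\langle p,y_0\rangle\ge\delta/2$ and $1/2\le\lambda\le|y_1|\le2/\delta$. For every unit vector $f$, maximality gives
$$|y(f,f)-p|^2\le2(\lambda-f^TSf). \tag{2.2}$$
Thus $u$ is a top eigenvector of $S$, with eigenvalue $\lambda$.

Let $F$ be spanned by the eigenvectors of $S$ with eigenvalues above $\lambda-\xi$. Then $\dim F\le16\|S\|^2\le64/\delta^2$. For a unit $f\in F$ orthogonal to $u$, applying (2.2) to $(u\pm f)/\sqrt2$ gives $|y(u,f)|^2\le2\xi$. Therefore
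$$\sum_h|P_FT_hu-p_hu|^2\le128\,\xi/\delta^2 .$$

*Step 1.* Suppose that $|\lambda'-\lambda|\le\xi/4$ and $g=sy_1+g_0$, with $g_0$ standard normal. The matrix $B_0=\psi((S-\lambda'I)/\xi)$ fixes $u$ and vanishes on $F^\perp$.

We have $T(g)/s=S+D$, where $E|Dx|^2\le|x|^2/s^2$ for each fixed complex vector $x$. Duhamel's formula gives
$$|(e^{it(S+D)}-e^{itS})x|\le\Big|\int_0^t|De^{i\tau S}x|\,d\tau\Big| .$$
By Fourier inversion of $\psi$, it follows that $E|(B-B_0)x|^2\le C|x|^2/(\xi s)^2$. Now
$$T'_hu-p_hu=BT_h(B-B_0)u+(B-B_0)T_hu+B_0(P_FT_hu-p_hu).$$
The expected sum of the squared lengths is at most $C/(\xi s)^2+C\xi/\delta^2$. Choose $\xi$ small and then $s$ large, so that with probability at least $1/2$,
$$\sum_h|T'_hu-p_hu|^2\le\eta^2. \tag{2.3}$$
The shift $sy_1$ has length at most $2s/\delta$. So (2.3) holds in the actual trial with probability at least $c(\delta)$.

*Step 2.* Assume (2.3), and put $\sigma=|p|\ge\delta/2$. Then $\sum|T'_hu|^2\le2\sigma^2$ and $u^TT'(p)u\ge\sigma^2/2$. With probability at least $\delta/4$ we have $\nu\le\theta\sigma\le2\nu$, which we also assume.

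For independent symmetric random matrices $Z_h$, Lemma 3.4 of [14] states that
$$E\operatorname{tr}\exp\sum Z_h\le\operatorname{tr}\exp\sum\log Ee^{Z_h}.$$
It gives $E\operatorname{tr}e^{G(g_0)}\le n$. Hence, with probability at least $1/4$, both $G(g_0)\preceq\nu^2I$ and $u^TT'(g_0)u\ge0$.

In that event take $g=g_0+6\theta p$, so that $G(g)=G(g_0)+6\theta^2T'(p)$. Then $u^TG(g)u\ge2\theta^2\sigma^2$, and so
$$6\theta^2\,u'^TT'(p)u'\ge2\theta^2\sigma^2-\nu^2\ge\theta^2\sigma^2 .$$
This implies $\langle z,p\rangle\ge\delta^2/24$. The shift has length at most $12\nu$, so the last inequality holds in the actual trial with conditional probability at least $(4n)^{-144}/16$.

*Step 3.* By (2.3), $|T'(z)u-\langle z,p\rangle u|\le\eta$. Hence $u$ is within $48\eta/\delta^2\le\delta/16$ of the subspace used in step 3. That subspace has dimension at most $48^2/\delta^4$, so $|\tilde u-u|\le\delta/8$ with probability at least $c(\delta)$.

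In that case $\langle y(\tilde u,\tilde u),y_0\rangle\ge\delta/4$. The matrix $A=T(y(\tilde u,\tilde u))$ then has $\|A\|\le1$ and $|Ar|\ge r^TAr\ge\delta^2/4$. For a standard normal $x$, both $|\langle r,Ax\rangle|\ge\delta^2/8$ and $|Ax|\le2$ hold with probability at least $1/3$. This completes the proof.

Repeating the construction $j$ times lowers the failure probability to $2^{-j}$. We always take $j$ logarithmic in the total number of uses, and argue on the event that all seed lists are correct.

Now fix a symmetric matrix $Q$ with $0\preceq Q\preceq I$, and a small $\gamma>0$. The *profile* of a vector is
$$\pi(a)=\big(|a|^2,\ a^TQa,\ K_1(a),\dots,K_m(a)\big).$$
We measure it in the maximum norm. It is $k$-Lipschitz on the unit ball.

For a subspace $U$, let $U^+$ be spanned by $U$, $QU$, and the eigenvectors of $\sum T_hP_UT_h$ with eigenvalues above $\gamma^2$. This matrix has trace at most $\dim U$, so $\dim U^+\le(2+\gamma^{-2})\dim U$. For $a\in U$ and $b\perp U^+$,
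$$\langle a,b\rangle=a^TQb=0,\qquad|y(a,b)|\le\gamma|a||b|. \tag{2.4}$$

**Def. 3** For each seed $e$ put $U_0=\operatorname{span}(e)$ and $U_{t+1}=U_t^+$. The subspaces $U_t$ with $0\le t\le2\gamma^{-2}$ are called *cells*. Their dimensions are at most $C(\gamma)$.

**Lemma 2** Let $\gamma\le\delta\beta^2/(4k)$.

(a) If $|r|\le1$ and $|y(r,r)|\ge\delta$, then for some cell $U$ the vector $a=P_Ur$ satisfies
$$|a|\ge\beta,\qquad|\pi(r)-\pi(a)-\pi(r-a)|\le2^{k+1}\gamma .$$

(b) If $|r|=1$, $K_i$ has order $l$, and $|K_i(r)|\ge\delta$, then $|P_Ur|^{l-2}\ge|K_i(r)|/2$ for some cell $U$.

**Proof** Let $r$ and $z$ lie in the unit ball, with $|y(z,z)|\ge\delta$. Take a seed with $|\langle z,e\rangle|\ge\beta$. The layers $U_{t+1}\ominus U_t$ are orthogonal, so in one of them both $r$ and $z$ have components of length at most $\gamma$. For the corresponding cell $U=U_t$ we have $|P_Uz|\ge\beta$. By (2.4), every $x\in U$ satisfies
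$$|y(x,r-P_Ur)|,\quad |y(x,z-P_Uz)|,\quad |x^TQ(r-P_Ur)|\ \le\ 2\gamma|x|. \tag{2.5}$$

For (a), take $z=r$ and expand $\pi(a+(r-a))$ using (2.1) and (2.5).

For (b), the matrix $K_i(\cdot,\cdot,r,\dots,r)$ has a unit eigenvector $z$ whose eigenvalue $\mu$ satisfies $|\mu|\ge|K_i(r)|$. By (2.1), $|y(z,z)|\ge\delta$. Choose $U$ as above and put $z'=P_Uz$. Then
$$\mu|z'|^2=K_i(z',z,r,\dots,r).$$
Replace the last $l-1$ arguments by their projections on $U$, one at a time. By (2.5),
$$|\mu||z'|^2\le|z'|^2|P_Ur|^{l-2}+2k\gamma .$$
Dividing by $|z'|^2\ge\beta^2$ proves (b).

**Theorem 1** Let a bounded system, a matrix $0\preceq Q\preceq I$, a subspace $V_0$ and a number $0<\delta_0<1$ be given. There is a constant $C'=C(k,m,\delta_0,\dim V_0)$ such that $C'n^{k+C}$ operations produce a subspace $V$ of dimension at most $C'$. With probability at least $0.99$, for every $|w|\le1$ there is $w'\in V$ with
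$$P_{V_0}w'=P_{V_0}w,\qquad|\pi(w')-\pi(w)|\le\delta_0 .$$

**Proof** Put $\delta=\delta_0/(k+3)$ and $M=\lceil\beta^{-2}\rceil$. We choose $\gamma$ last. The *type* of a vector in the unit ball is its profile rounded down to multiples of $\gamma$. There are at most $C(m,\gamma)$ types.

For a subspace $W$, restrict the system and the form $Q$ to $W$. The *candidates* of $W$ are the points of $\gamma$-nets of the unit balls of the following subspaces:

- each cell of the restricted system;
- the span of two eigenvectors for the largest and smallest eigenvalues of the restricted form $Q$.

We build $V_0\subset V_1\subset\cdots$ in $\lceil\delta^{-2}\rceil$ stages, and $V$ is the last subspace. Stage $e$ starts with $U=V_e^+$. As long as $U^\perp$ has a candidate $b$ whose type has been chosen fewer than $2M$ times in this stage, choose $b$ and replace $U$ by $(U+\operatorname{span}b)^+$. When there is no such candidate, put $V_{e+1}=U$. The number of choices and all dimensions are bounded independently of $n$, which gives the operation count.

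Given $w$, take a stage in which the component of $w$ in $V_{e+1}\ominus V_e$ has length at most $\delta$. Put $v=P_{V_e}w$, $W=V_{e+1}^\perp$ and $r_0=P_Ww$.

While $|y(r_i,r_i)|\ge\delta$ for the system restricted to $W$, Lemma 2(a) supplies a projection $a_{i+1}$ of $r_i$, and we put $r_{i+1}=r_i-a_{i+1}$. Each step lowers $|r_i|^2$ by at least $\beta^2$. So the process stops at some $t\le M$, and then $|K_j(r_t)|\le\delta$ for all $j$. By (2.4) and Lemma 2(a),
$$\Big|\pi(w)-\pi(v)-\sum_{i\le t}\pi(a_i)-\pi(r_t)\Big|\le k\delta+C(k,M)\gamma .$$

Every type among the candidates of $W$ was chosen $2M$ times in this stage. Each $a_i$ is within $\gamma$ of a candidate. So is some vector with the same length and the same value of $Q$ as $r_t$, because the span of the two extreme eigenvectors contains such a vector. We can therefore find distinct choices $b_1,\dots,b_t,c_1,\dots,c_M$ from this stage such that, up to $(k+1)\gamma$,

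- $b_i$ has the profile of $a_i$;
- each $c_j$ has the first two profile coordinates of $r_t$.

Put
$$w'=v+\sum_{i\le t}b_i+M^{-1/2}\sum_{j\le M}c_j .$$
Any two of these vectors satisfy (2.4), so $\pi$ is additive on this sum up to $C(k,M)\gamma$. The last sum reproduces the two quadratic coordinates of $\pi(r_t)$. Its contribution to each $K_j$ is at most $M\cdot M^{-3/2}\le\delta$. Hence
$$|\pi(w')-\pi(w)|\le(k+2)\delta+C(k,M)\gamma,$$
which is at most $\delta_0$ for small $\gamma$. All chosen vectors are orthogonal to $V_e$, so $P_{V_0}w'=P_{V_0}v=P_{V_0}w$. This completes the proof.

## III. Some Facts About Log-Concave Distributions

Products, linear images and restrictions to convex sets preserve log-concavity. A log-concave density on the line with mean $m$ and standard deviation $s$ is at most $(C/s)e^{-c|x-m|/s}$. See [15] for these standard facts.

Consequently, a nonzero affine function $L$ of a log-concave vector satisfies
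$$P\big(|L|\le t\,(EL^2)^{1/2}\big)\le Ct. \tag{3.1}$$
Together with Chebyshev's inequality this gives
$$EL^2\ge c,\quad E(L-L')^2\le C\varepsilon^4\quad\Longrightarrow\quad P(\operatorname{sign}L\ne\operatorname{sign}L')=O(\varepsilon). \tag{3.2}$$

A random vector is *isotropic* if it has mean zero and covariance $I$. Theorem 1.1 of [9], whose proof builds on work of Song and Zhang, gives an absolute constant $\Gamma\ge1$ such that
$$\operatorname{Var}f(X)\le\Gamma\,E|\nabla f(X)|^2 \tag{3.3}$$
for every isotropic log-concave $X$ and every locally Lipschitz, square integrable $f$.

For such an $X$ put
$$\Lambda(z)=\log Ee^{z\cdot X},\qquad \kappa_l=\nabla^l\Lambda(0),\qquad H_l(x)=\nabla_z^l\,e^{z\cdot x-\Lambda(z)}\big|_{z=0}.$$
Thus $\kappa_l(w)$ is the $l$-th cumulant of $w\cdot X$. The first two bounds below also appear in [9], with other constants.

**Lemma 3** For $l\ge1$,
$$\|E f(X)H_l(X)\|\le l!\,\Gamma^{l/2}(\operatorname{Var}f(X))^{1/2},\qquad \|\kappa_{l+1}(a,\cdot,\dots,\cdot)\|\le l!\,\Gamma^{l/2}|a| .$$
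For $l\ge3$ and symmetric $A$,
$$\|\kappa_l(A,\cdot,\dots,\cdot)\|\le(l-1)!\,\Gamma^{(l-1)/2}\|A\| .$$

**Proof** For a symmetric tensor $\Psi$, the polynomial $\langle\Psi,H_l\rangle$ has mean zero. Its $i$-th partial derivative is $l\langle\Psi(e_i,\cdot),H_{l-1}\rangle$. Induction with (3.3) gives $E\langle\Psi,H_l\rangle^2\le l!^2\Gamma^l\|\Psi\|^2$, and duality gives the first bound.

The tensor $EfH_l$ is the $l$-th derivative at zero of $E_zf=Ef(X)e^{z\cdot X-\Lambda(z)}$. Taking $f=a\cdot X$ gives the second bound.

For the third, differentiate
$$\langle A,\nabla^2\Lambda(z)\rangle=E_z(X^TAX)-\nabla\Lambda(z)^TA\nabla\Lambda(z)$$
$l-2$ times at zero. By (3.3), $\operatorname{Var}(X^TAX)\le4\Gamma\|A\|^2$. Also $\nabla\Lambda(0)=0$. The first two bounds and Leibniz's rule give the estimate $(l-2)!\,\Gamma^{(l-2)/2}(2\Gamma^{1/2}+l-3)\|A\|$, which suffices.

Put $b_0=4\Gamma^{1/2}$ and $K_l=\kappa_l/(l!\,b_0^l)$. By Lemma 3, the tensors $K_3,\dots,K_k$ of one class, or of two classes together, form a bounded system. In fact they satisfy Def. 2 with the right sides divided by $4$.

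The next lemma gives the rate $N^{-3/2}$ from which the exponent $2/3$ arises. Write $\omega(x)=1/(1+x^2)$.

**Lemma 4** Let $N\ge400$ be even. Let $Y$ be log-concave, with mean $0$, variance $1$, and cumulants satisfying
$$|\kappa_l|\le l!\,(8\sqrt N)^{-(l-2)},\qquad3\le l\le N. \tag{3.4}$$
There is $\gamma_N>0$, depending only on $N$, with the following property. If $Y'$ has a log-concave density and its first $N$ moments are within $\gamma_N$ of those of $Y$, then for all $x$,
$$|P(Y\le x)-P(Y'\le x)|\le CN^{-3/2}\omega(x).$$

**Proof** Put $R=\sqrt N/20$ and $\sigma=1/R\le1$.

*Characteristic functions.* Let $\Lambda_N(z)=\sum_{l=2}^N\kappa_lz^l/l!$. For $|z|\le\sqrt N$, (3.4) gives $|\Lambda_N(z)-z^2/2|\le|z|^2/7$. The Taylor coefficients $c_l$ of $e^{\Lambda_N}$ therefore satisfy $|c_l|\le e^NN^{-l/2}$. For $l\le N$ they equal $EY^l/l!$.

Let $\Pi(t)=\sum_{l<N}c_l(it)^l$. For complex $|t|\le2R$ we have $|\Pi(t)-e^{\Lambda_N(it)}|\le e^{-N}$. Cauchy's estimate gives $|\Pi^{(j)}(t)|\le Ce^{-t^2/8}$ on $[-R,R]$ for $j\le3$.

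Let $\varphi$ be the characteristic function of $Y$ or of $Y'$. For small $\gamma_N$, Taylor's formula and the bound on $c_N$ give
$$|\varphi^{(j)}(t)-\Pi^{(j)}(t)|\le2N^3e^{-N},\qquad|\varphi^{(j)}(t)|\le Ce^{-t^2/8}\qquad(|t|\le R,\ j\le3). \tag{3.5}$$

*Smoothing.* Let $p$ be the corresponding density, and write $f_\sigma(x)=f(x/\sigma)/\sigma$. Fix an even Schwartz probability density $J$, positive on $[-1,1]$, whose Fourier transform is supported in $[-\frac12,\frac12]$. Put $q=p*J_\sigma$ and $g=p-q$.

By (3.5), $0\le q\le C\omega$ and $|q''|\le C\omega$. The inequality $q(x+h)\ge0$ for $h=\pm c\sqrt{q(x)/\omega(x)}$ then gives
$$q'^2\le Cq\omega. \tag{3.6}$$
Since $J$ is even and $\omega(x+h)\le2(1+h^2)\omega(x)$, we also have
$$g*J_\sigma=q-q*J_\sigma=O(\sigma^2\omega). \tag{3.7}$$
Let $D=\sup\max(-g,0)/\omega$, which is at most $C$. From $|g|\le g+2D\omega$ and (3.7),
$$\frac1\sigma\int_{x-\sigma}^{x+\sigma}|g|\le C(D+\sigma^2)\,\omega(x). \tag{3.8}$$

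*Log-concavity forces $D\le C\sigma^2$.* Let $\Omega$ be a large absolute constant, chosen below. We may assume $\Omega\sigma\le1$, since otherwise the claim follows from $D\le C$.

By (3.8), the part of the integral $g*J_\sigma(x)$ coming from distances above $\Omega\sigma$ is at most $C(D+\sigma^2)\omega(x)/\Omega$ in absolute value. Use (3.7) at the two points $x\pm\Omega\sigma$. It yields $x_1<x<x_2$, both within $2\Omega\sigma$ of $x$, with
$$g(x_i)\ge-C_1(D/\Omega+\sigma^2)\,\omega(x).$$
Here $C_1$ does not depend on $\Omega$. Expanding $q$ about $x$ gives
$$p(x_i)\ge M+q'(x)(x_i-x),\qquad M=q(x)-e,\qquad e=(C_1D/\Omega+C_2\Omega^2\sigma^2)\,\omega(x),$$
for any sufficiently large absolute $C_2$.

If $q(x)\le2e$, then $-g(x)\le2e$. Otherwise $M\ge q(x)/2$. Put $b=q'(x)/M$. By (3.6), $2|b|\Omega\sigma\le1/2$ when $C_2$ is large. Hence
$$\log p(x_i)\ge\log M+b(x_i-x)-(2b\Omega\sigma)^2 .$$
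Concavity of $\log p$ gives $\log p(x)\ge\log M-(2b\Omega\sigma)^2$. By (3.6) again, $p(x)\ge M-C\Omega^2\sigma^2\omega(x)$.

The two cases together give $D\le2C_1D/\Omega+C\Omega^2\sigma^2$. Taking $\Omega\ge4C_1$ proves the claim.

*Distribution functions.* Let $\tilde J$ be a Schwartz function whose Fourier transform equals $1$ on $[-\frac12,\frac12]$ and is supported in $[-1,1]$. The function
$$W(x)=1_{x\ge0}-\int_{-\infty}^x\tilde J$$
is bounded and rapidly decreasing, and its transform vanishes on $[-\frac12,\frac12]$. Thus $q*W_\sigma=0$. If $F$ is the distribution function of $p$, then (3.8) gives
$$F-F*\tilde J_\sigma=\sigma\,p*W_\sigma=\sigma\,g*W_\sigma=O(\sigma^3\omega).$$

This holds for both $Y$ and $Y'$. Finally, by (3.5), the function $(\varphi_Y(t)-\varphi_{Y'}(t))/t$ and its first two derivatives are $O(N^3e^{-N})$ on $[-R,R]$. Fourier inversion gives $(F_Y-F_{Y'})*\tilde J_\sigma=O(N^4e^{-N}\omega)$. This completes the proof.

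## IV. Solution of Order ε^{-2/3} for the Optimal Linear Discriminant

We first consider one isotropic log-concave vector $X$ and treat its moments as known. Let $N(\rho)$ be the least even integer that is at least $400\max(1,(\rho/\varepsilon)^{2/3})$, and put $k=N(1)$.

The *slabs* of a vector $v\neq0$ are the sets
$$\{x:\ i\varepsilon\le v\cdot x/|v|<(i+1)\varepsilon\},\qquad|i|\le\varepsilon^{-2}.$$
The only slab of $v=0$ is $R^d$. For a slab $S$ put $\Theta_{S,l}=E\,1_S(X)H_l(X)$. By Lemma 3, $\|\Theta_{S,l}\|\le C(k)$ for $l\le k$.

A symmetric tensor $\Theta$ of bounded norm depends on few directions. Suppose it has order $l$. Let $Z$ be spanned by the singular vectors of the map $x\mapsto\Theta(x,\cdot,\dots,\cdot)$ with singular values above $\xi$. Then
$$\dim Z\le\|\Theta\|^2/\xi^2,\qquad|\Theta(x)-\Theta(P_Zx)|\le l\xi|x|^l. \tag{4.1}$$

Fix $\eta=\eta(\varepsilon)>0$ small enough for Lemma 6 below.

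**Def. 4** Let $|w|\le1$, $r=w-v$ and $\rho=|r|\le1$. We call $v$ a *head* of $w$ if either $\rho\le\varepsilon^2$ or both of the following hold.

(i) The variable $r\cdot X/\rho$ satisfies (3.4) with $N=N(\rho)$.

(ii) $|\Theta_{S,l}(r)|\le\eta$ for all slabs $S$ of $v$ and all $1\le l\le k$.

**Lemma 5** In $C(\varepsilon)d^{O(k)}$ operations one can produce a list that contains a head of every $w$ in the unit ball.

**Proof** Construct the cells of the system $K_3,\dots,K_k$, with $Q=0$ and $\delta=\frac12(8b_0^3\sqrt k)^{-k}$. Given $w$, start from $v=0$. While $v$ is not a head, we find a subspace $U$ of bounded dimension on which $r$ has a large projection. We then add to $v$ the point nearest to $P_Ur$ in a net of the unit ball of $U$. For a fine enough net, depending only on $\varepsilon$, this lowers $\rho^2$ by at least $\frac34|P_Ur|^2$.

Suppose that (ii) fails. Apply (4.1) with $\xi=\eta/(4k)$ to the offending tensor. This gives a subspace of dimension at most $C(\varepsilon)$ with $|P_Ur|\ge c(\varepsilon)$. There are at most $C(\varepsilon)$ moves of this kind, and each has at most $C(\varepsilon)$ possible outcomes.

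Suppose that (i) fails at order $l$. Then $|K_l(r/\rho)|>(8b_0^3\sqrt{N(\rho)})^{-(l-2)}$. Lemma 2(b) gives a cell with
$$|P_Ur|\ge c\rho/\sqrt{N(\rho)},$$
where $c$ is absolute. Thus $O(N(\rho))$ moves of this kind halve $\rho$. Summing over dyadic values of $\rho$ between $\varepsilon^2$ and $1$, there are
$$O\big(\varepsilon^{-2/3}+\log(1/\varepsilon)\big)=O(k)$$
such moves. By Lemma 1, each has at most $C(\varepsilon)d^{C}$ possible outcomes.

The possible outcomes of a move do not depend on $w$. Enumerate all sequences with at most these numbers of moves, and keep the results with $|v|\le2$. This gives the list.

**Lemma 6** Let $1/16\le\theta^2+|w|^2\le1$, and let $v$ be a head of $w$. Let $|w'|\le2$, and put $r=w-v$ and $r'=w'-v$. Suppose that
$$|\theta'-\theta|\le\eta,\qquad|\kappa_l(r')-\kappa_l(r)|\le\eta,\qquad|\Theta_{S,l}(r')-\Theta_{S,l}(r)|\le\eta$$
for all $l\le k$ and all slabs $S$ of $v$. If $\eta(\varepsilon)$ is small enough, then
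$$|P(\theta'+w'\cdot X\le0)-P(\theta+w\cdot X\le0)|\le C\varepsilon .$$

**Proof** If $\rho\le\varepsilon^2$, the hypothesis on $\kappa_2$ gives $|r'|\le2\varepsilon^2$, and (3.2) applies. So let $\rho>\varepsilon^2$ and $N=N(\rho)$.

The slabs of probability at least $\varepsilon^3$ cover all but $O(\varepsilon)$ of the distribution. For such a slab,
$$E\,1_S(r'\cdot X)^l=P(S)\,E(r'\cdot X)^l+\sum_{j=1}^l\binom lj\Theta_{S,j}(r')\,E(r'\cdot X)^{l-j}.$$
Hence the first $N$ conditional moments of $r'\cdot X/\rho$ are within $C(\varepsilon)\eta$ of the moments of $Y=r\cdot X/\rho$. The conditional law is log-concave. For small $\eta$, Lemma 4 shows that its distribution function is within $CN^{-3/2}\omega$ of the distribution function $F$ of $Y$.

Put $L_0(x)=\theta+v\cdot x$. For any two points $x,x'$ of one slab, $\theta'+v\cdot x'$ is within $3\varepsilon$ of $L_0(x)$. Therefore
$$P(\theta'+w'\cdot X\le0)\le EF\Big(\frac{3\varepsilon-L_0(X)}\rho\Big)+CN^{-3/2}E\,\omega\Big(\frac{3\varepsilon-L_0(X)}\rho\Big)+O(\varepsilon).$$

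Let $\tilde X$ be an independent copy of $X$, and put $L_1=L_0(X)+r\cdot\tilde X$. The first term is $P(L_1\le3\varepsilon)$. Since $EL_1^2\ge1/32$, it equals $P(L_1\le0)+O(\varepsilon)$ by (3.1).

The expectation in the second term is $O(\rho)$. This is trivial if $\rho\ge1/8$. Otherwise $3\varepsilon-L_0$ has $L^2$ norm at least $1/16$, and the bound follows from (3.1) by summing over dyadic ranges. Also $N^{-3/2}\rho\le\varepsilon$.

The same argument with $-3\varepsilon$ gives the corresponding lower bound. Hence
$$P(\theta'+w'\cdot X\le0)=P(L_1\le0)+O(\varepsilon).$$
This holds in particular for $(\theta',w')=(\theta,w)$, and the lemma follows.

**Theorem 2** Let $X_1$ and $X_2$ have log-concave densities on $R^d$. Using $C(\varepsilon)d^{O(\varepsilon^{-2/3})}$ samples and operations, one can produce a list of linear discriminants for which the following holds with probability at least $0.9$.

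(a) For every linear discriminant $L$, some $L'$ in the list has $|e_j(L')-e_j(L)|\le\varepsilon$ for $j=1,2$.

(b) For any prior $\alpha$, the member of least estimated error has error within $\varepsilon$ of the infimum over all linear discriminants.

**Proof** It suffices to obtain $O(\varepsilon)$ in place of $\varepsilon$. We treat all moments as known until the last step.

*Relative scale of the classes.* Let $\|L\|_j^2=EL(X_j)^2$. Choose a basis $L_0,\dots,L_d$ of the affine functions that is orthonormal for the first norm and orthogonal for the second. Put $s_i=\|L_i\|_2$. Let $\mathcal T$ be the set of powers $\tau$ of two such that $\varepsilon^2/4\le\tau s_i\le\varepsilon^{-2}$ for some $i$. It has $O(d\log(1/\varepsilon))$ elements.

We claim that, after changing $e_1$ and $e_2$ by $O(\varepsilon)$, we may assume
$$\|L\|_1=\tfrac12,\qquad\tfrac14\le\tau\|L\|_2\le\tfrac12\qquad\text{for some }\tau\in\mathcal T. \tag{4.2}$$
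Normalize $\|L\|_1=1$ and put $t=1/\|L\|_2$. The claim is immediate if some $ts_i$ lies in $[\varepsilon^2,\varepsilon^{-2}]$.

Otherwise write $L=L_-+L_+$, according as $ts_i<\varepsilon^2$ or $ts_i>\varepsilon^{-2}$. Then $\|L_+\|_1\le\varepsilon^2$, so the first group of indices is not empty. Choose $\lambda>1$ so that the largest $\lambda ts_i$ in that group equals $\varepsilon^2$, and put $L^*=L_-+L_+/\lambda$. Then
$$\|L^*-L\|_1\le\varepsilon^2,\qquad\|\lambda tL^*-tL\|_2\le\varepsilon^2 .$$
By (3.2) we may replace $L$ by $L^*$. A positive multiple of $L^*$ satisfies (4.2).

*The list.* Fix $\tau\in\mathcal T$, and give the affine functions the Euclidean norm $(\|L\|_1^2+\tau^2\|L\|_2^2)^{1/2}$. Let $X_j^\circ$ be $X_j$ in isotropic coordinates, and write
$$L(X_1)=\theta_1+w_1\cdot X_1^\circ,\qquad\tau L(X_2)=\theta_2+w_2\cdot X_2^\circ .$$
The maps $L\mapsto w_j$ are contractions. By Lemma 3, the tensors $K_l$ of both classes, composed with these maps, form a bounded system. Let $Q$ be the form $\|L\|_1^2$.

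Take any $v_1$ and $v_2$ from the lists given by Lemma 5 for the two classes. For class $j$ consider the polynomials
$$w\mapsto\kappa_l(w-v_j)-\kappa_l(w),\qquad w\mapsto\Theta_{S,l}(w-v_j),$$
where $l\le k$ and $S$ is a slab of $v_j$. Their homogeneous parts have norm at most $C(\varepsilon)$ by Lemma 3. For the first family this holds because every term has a slot filled by $v_j$.

By (4.1) there is a subspace $Z_j$, of dimension at most $C(\varepsilon)$, such that $P_{Z_j}w$ determines all these polynomials within $\eta/4$ on the ball $|w|\le2$. Let $V_0$ be spanned by the vectors that represent the linear forms $\theta_1$, $\theta_2$ and the coordinates of $P_{Z_1}w_1$ and $P_{Z_2}w_2$.

Apply Theorem 1 with $\delta_0=\eta/(4\,k!\,b_0^k)$. Add to our list the nonzero points of a fine net of the ball of radius $2$ in the resulting subspace $V$. Doing this for all $\tau$, $v_1$ and $v_2$ takes $C(\varepsilon)d^{O(k)}$ operations.

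*Correctness.* Let $L$ satisfy (4.2), and let $v_j$ be a head of $w_j$ in the list for class $j$. Theorem 1 gives $L'\in V$ with the same $\theta_j$ and $P_{Z_j}w_j$ as $L$, and with nearly the same profile.

The two quadratic coordinates of the profile determine $\theta_j^2+|w_j|^2$ for both classes. Hence $|\kappa_l(w_j')-\kappa_l(w_j)|\le\eta/4$ for all $l\le k$. The hypotheses of Lemma 6 therefore hold with $\eta/2$ in place of $\eta$. They hold with $\eta$ at the nearest net point. This proves (a). Estimating $e_1$ and $e_2$ for each member within $\varepsilon$, from a fresh sample, proves (b).

*Sampling.* Standardize each class by the mean and covariance of a preliminary sample of size polynomial in $d/\zeta$. With high probability the result is $AX^\circ+b$, where $X^\circ$ is isotropic and $\|A-I\|,|b|\le\zeta$. Use these coordinates above. By (3.2), the difference is harmless when $\zeta\le\varepsilon^2$.

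Each entry of $\kappa_l$ or $\Theta_{S,l}$ is a fixed polynomial in expectations of monomials of degree at most $k$, possibly multiplied by a slab indicator. By the one-dimensional density bound and Cauchy–Schwarz, replacing $X^\circ$ by $AX^\circ+b$ changes these expectations by at most $C(\varepsilon)\zeta^{1/4}$.

Take $\zeta=c(\varepsilon)d^{-Ck}$, and use a fresh sample for each expectation. By Chebyshev's inequality, $C(\varepsilon)d^{O(k)}$ samples give all the required tensors within any prescribed $c(\varepsilon)$ in norm, with high probability.

The estimated system is still bounded, since Lemma 3 left room. A violation of (i) or (ii) in Def. 4 remains a violation for the estimates with half the threshold, which is enough for Lemma 5. The hypotheses of Lemma 6 were also met with room to spare. This completes the proof.

Part (a) approximates every attainable pair $(e_1,e_2)$. It therefore also solves the minimax problem within $\varepsilon$, and the Neyman–Pearson problem with a slack of $\varepsilon$ in each error probability.

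**Corollary 1** Let the two classes be log-concave, and fix $k\ge3$ and $\delta>0$. Using $C(k,\delta)d^{O(k)}$ samples and operations, one can find $C(k,\delta)\,d$ discriminants with the following property, with probability at least $0.9$. For every $L$, one of them matches all the moments $EL(X_j)^l/\|L\|_j^l$, for $l\le k$ and $j=1,2$, within $\delta$.

**Proof** Repeat the proof of Theorem 2 with the given $k$, without heads, and with $V_0$ representing only $\theta_1$ and $\theta_2$. When $\theta_j^2+|w_j|^2$ is bounded above and below, the normalized moments are Lipschitz functions of $\theta_j$ and the cumulants $\kappa_l(w_j)$. The cumulants are in turn Lipschitz in $w_j$. All these constants depend only on $k$. So it suffices to take $\varepsilon$ and $\delta_0$ small in terms of $k$ and $\delta$.

Thus any continuous criterion in these moments can be minimized globally, to any fixed accuracy, with no concavity hypothesis.

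## V. A Matching Lower Bound for Statistical Queries

Let $\phi$ be the standard normal density on the line.

**Lemma 7** For every $k\ge2$ there is a function $u$ with $|u|\le1/2$, orthogonal in $L^2(\phi)$ to all polynomials of degree at most $k$, such that $(1+u)\phi$ is a log-concave density and
$$\int_0^\infty u\phi\ge ck^{-3/2}.$$

**Proof** Let $h_l$ be the orthonormal Hermite polynomials. The $l$-th coefficient of $\sin\tau x$ is at most $e^{-\tau^2/2}\tau^l/\sqrt{l!}$ in absolute value. So its projection on the polynomials of degree at most $k$ has norm at most $2^ke^{-3\tau^2/8}$.

Let $\chi$ be a smooth cutoff with values in $[0,1]$ and first two derivatives bounded by $C$. Let it equal $1$ for $|x|\le4\sqrt k$ and $0$ for $|x|\ge4\sqrt k+1$. For a polynomial $P$ of degree at most $k$, the Hermite recurrence gives $\int x^2P^2\phi\le8k\int P^2\phi$. Hence $\int\chi P^2\phi\ge\frac12\int P^2\phi$. There is therefore such a $P$, of norm at most $2^{k+1}e^{-3\tau^2/8}$, for which $\chi P$ and $\sin\tau x$ have the same projection.

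For a standard normal $G$ we have $h_l(z)=E(z+iG)^l/\sqrt{l!}$, so $|h_l(z)|\le e^{(|z|+\sqrt l)^2/2}$. By Cauchy's estimate, $\chi P$ and its first two derivatives are at most $e^{Ck-3\tau^2/8}$. This is at most $\tau^{-2}$ when $\tau=C'\sqrt k$ with $C'$ a large absolute constant.

Put $u=(\sin\tau x-\chi P)/(4\tau^2)$. Then $|u|\le1/2$ and $|u''|\le1/2$, so
$$(\log(1+u))''\le u''/(1+u)\le1 .$$
This gives log-concavity. Finally $\int_0^\infty\phi(x)\sin\tau x\,dx=\phi(0)/\tau+O(\tau^{-2})$, so $\int_0^\infty u\phi\ge c\tau^{-3}$.

**Def. 5** A *statistical query algorithm of tolerance $\zeta$* has access to the classes only as follows. It names, adaptively, a class $j$ and a function $f$ with $|f|\le1$. It receives some number within $\zeta$ of $Ef(X_j)$.

When the means and covariances are supplied, the procedure of Theorem 2 is of this kind, after truncating and rescaling its monomials. Its number of queries and its value of $1/\zeta$ are at most $C(\varepsilon)d^{O(\varepsilon^{-2/3})}$.

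**Theorem 3** There is $c>0$ such that the following holds for all small $\varepsilon$, with $k=\lfloor c\varepsilon^{-2/3}\rfloor$. Suppose an algorithm makes at most $M$ queries of tolerance $\zeta\le\varepsilon$. Suppose that for all isotropic log-concave classes with $\alpha=1/2$, and all valid answers, it returns with probability at least $1/2$ a linear discriminant whose error is within $\varepsilon$ of the infimum. Then
$$\frac{M+1}{\zeta^2}\ge\frac12\Big(\frac d{2k+2}\Big)^{(k+1)/2}.$$

**Proof** Let $X_1$ be standard normal. For a unit vector $v$, let $X_2$ have density $1+u_v$ with respect to $X_1$, where $u_v(x)=u(v\cdot x)$ and $u$ is given by Lemma 7. Both classes are isotropic and log-concave.

For small $c$, the discriminant $v\cdot x$ has error at most $1/2-3\varepsilon$. A successful output $L$ must therefore satisfy $\langle1_{L>0},u_v\rangle\ge4\varepsilon$. Inner products here are taken under the normal law.

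Let $v$ and $v'$ be independent and uniform on the sphere. The Hermite expansion of $u$ gives $|\langle u_v,u_{v'}\rangle|\le|v\cdot v'|^{k+1}$. For fixed $f$ with $|f|\le1$,
$$E\langle f,u_v\rangle^2=\langle f\otimes f,\,E\,u_v\otimes u_v\rangle\le\big(E\langle u_v,u_{v'}\rangle^2\big)^{1/2}\le\Big(\frac{2k+2}d\Big)^{(k+1)/2}.$$

Run the algorithm with every query answered by its normal expectation. The $M$ queries and the indicator of the output are then independent of $v$. If all $M+1$ functions satisfy $|\langle f,u_v\rangle|\le\zeta$, the answers were valid and the output fails. By Markov's inequality, the probability that one of them violates this bound is at most
$$\frac{M+1}{\zeta^2}\Big(\frac{2k+2}d\Big)^{(k+1)/2}.$$
This must be at least $1/2$, which completes the proof.

## Footnotes

(1) We count operations on real numbers, including eigendecompositions at their usual polynomial cost, evaluation of fixed smooth functions, and the drawing of normal and uniform variables. The constants in the exponents are absolute but large, and $C(\varepsilon)$ is an iterated exponential. The theorems determine the growth in $d$ and do not give a practical procedure. No lower bound is claimed outside the statistical query model.
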